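\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\safe}{\mathcal P_{\rm safe}}
\newtcolorbox{note}[1]{colback=gray!5,colframe=gray!40!black,title={\textbf{#1}}}

\title{On the Optimal Rate of Convergence to the Expressivity Floor\\ of Prompt-Conditioned Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mguni, Ma and Wang showed that a language model whose prompt channel carries at most $B$ nats has an error floor. They controlled finite-sample effects by PAC--Bayes terms of order $\sqrt{B/N}$. We determine how far this rate can be improved. A Prompt Interpreter compresses $N$ examples into $B$ nats, and competes with a User who knows the task and has the same budget. For $V$ outputs and convex admissibility constraints, the worst-case difference between their risks is, up to absolute constants,
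\[
\min\Big\{\frac{B\Lambda}{N},\;B,\;\Lambda\Big\},\qquad \Lambda=\log\big(V(1+N/B)\big),
\]
for all $B\ge1$, $N\ge1$ and $V\ge2$. No realisability, Bernstein or tail condition is needed, and the floor may be large. The upper bound follows from a generalisation inequality whose variance term is the excess risk over the floor itself. We also prove a high-probability PAC--Bayes version for a single unknown task. Finally, the square-root rate is unavoidable if the admissible set is not convex, or if the information budget is replaced by a hard limit on prompt length.
\end{abstract}

\section{Introduction}

Mguni, Ma and Wang \cite{MMW} divide a language model into a \emph{Prompt Interpreter} and a \emph{Base Solver}. The Interpreter reads the User's prompt and $N$ support examples, and passes a representation $Z$ to the Solver. If $Z$ carries at most $B$ nats about the latent task, the risk has a floor that persists as $N\to\infty$. Safety constraints on the outputs can raise this floor.

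The floor describes a real system only once $N$ is large enough. The explicit PAC--Bayes bounds of \cite[Theorems 4--6]{MMW} leave a window of width $\sqrt{B/N}$ at complexity $B$, under exponential-moment assumptions. Standard fast-rate arguments do not close this window. They use the fact that the variance is small near the best predictor for the task, and a positive expressivity floor keeps the system away from that predictor.

We show that the window is nevertheless of order $B/N$, up to a logarithmic factor that we prove necessary. The reason is that the slope of the floor puts a price on information. If the price is high, a nearly optimal Interpreter cannot afford to memorise its examples. If the price is low, two independent runs of the Interpreter must make similar predictions, since otherwise averaging them would be worth the extra information. Overfitting requires both memorisation and variance, and the price cancels in their product.

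\begin{note}{Example 1: One reliable marker among many.}
A patient record lists many markers, each written in its own code. One marker always encodes the diagnosis. In any particular record, one eighth of all markers happen to do so. A User who knows the task names the reliable marker and its code. An Interpreter that has seen a few records finds many markers that fit all of them. It cannot pass on the whole list, because each code costs information. Our main lower bound is a precise version of this situation.
\end{note}

\section{Main Results}

\textbf{The optimal rate.} Theorem~\ref{thm:main} determines the worst-case distance to the floor, up to absolute constants, jointly in the budget, the sample size and the number of outputs. Theorem~\ref{thm:slow} shows that both convexity and the form of the budget matter. Table~\ref{tab} summarises the rates.

\textbf{Generalisation near the floor.} Theorem~\ref{thm:gen} bounds the generalisation gap by the excess risk over the floor. It also shows that the expected empirical risk can fall below the floor only by a term of order $B/N$. Theorem~\ref{thm:pb} gives a fast rate with high probability for a procedure that does not know the task distribution.

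\begin{table}[h]
\centering\small
\caption{Worst-case distance to the floor after $N$ examples.}\label{tab}
\begin{tabular}{lll}
\toprule
Budget & Admissible sets & Distance\\
\midrule
$B$ nats of information & convex & $\Theta(\min\{B\Lambda/N,B,\Lambda\})$\\
$B$ nats of information & non-convex & $\Omega(\sqrt{B/N})$ for $N\ge B$\\
$e^B$ messages, $B$ large & unrestricted & $\Omega(\sqrt{B/N})$ for $B\le N\le e^{B/4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Preliminaries}

Logarithms are natural. A task $\Theta$ is drawn from $P_{\rm meta}$. Given $\Theta=\theta$, an example $W=(X,Y)$ has $X\sim\mu_\theta$ and $Y\sim P_\theta(\cdot\mid X)$, where $Y$ takes $V\ge2$ values. The support set $S=(W_1,\dots,W_N)$ consists of conditionally i.i.d.\ examples. The symbol $W$ always denotes a fresh example. The sets of tasks and inputs are finite, and no bound depends on their sizes.

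Let $\cH$ be the class of predictors $h(y\mid x)$ that the System can be prompted into. The User's loss at $w=(x,y)$ is
\[
\ell_\theta(h,w)=\log\frac{P_\theta(y\mid x)}{h(y\mid x)} .
\]
Its mean is the KL risk of \cite{MMW}. We assume throughout that some $h\in\cH$ has finite risk.

\section{Learning from Examples under an Information Budget}

An \emph{interface} is a finitely valued random variable $Z$, with a predictor $h_z\in\cH$ for each value $z$. Its population risk and expected empirical risk are
\[
R(Z)=\E\,\ell_\Theta(h_Z,W)\ge0,\qquad
\widehat R(Z)=\frac1N\sum_{i=1}^N\E\,\ell_\Theta(h_Z,W_i).
\]
The loss is evaluated at the realised $Z$, as in the proof of \cite[Theorem 1]{MMW}. We call $Z$ \emph{example-based} if $\Theta\to S\to Z$ is a Markov chain. Define
\begin{align*}
F(B)&=\inf\{R(Z): I(\Theta;Z)\le B\},\\
F_N(B)&=\inf\{R(Z): Z\text{ example-based},\ I(\Theta;Z)\le B\},\\
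F_N^+(B)&=\inf\{R(Z): Z\text{ example-based},\ I(S;Z)\le B\}.
\end{align*}
By data processing, $F\le F_N\le F_N^+$. These are the three distortion--rate functions of \cite{HMKS}, specialised to the User's loss.

The function $F$ is the exact floor. It accounts for both the channel and the admissibility constraints, whose effects are bounded separately in \cite[Theorems 1 and 2]{MMW}. The difference $F_N(B)-F(B)$ is the most that any instruction can add to $N$ examples at budget $B$. We prove upper bounds for $F_N^+$ and lower bounds for $F_N$, so these bounds hold for both forms of the budget.

\section{Population-Level Bounds}

\begin{assumption}[Convex admissibility]\label{a:convex}
For each $x$ there is a non-empty closed convex set $\safe(x)$ of output distributions, and $\cH=\{h: h(\cdot\mid x)\in\safe(x)\text{ for all }x\}$.
\end{assumption}

This covers an unrestricted Solver, forbidden outputs, and probability caps of the kind in \cite[Example 2]{MMW}.

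\begin{theorem}[Optimal rate of convergence to the floor]\label{thm:main}
Let $B\ge1$, $N\ge1$ and $V\ge2$. Put
\[
\Lambda=\log\big(V(1+N/B)\big),\qquad \Gamma=\min\{B\Lambda/N,\;B,\;\Lambda\}.
\]
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:convex}, every task distribution satisfies $F_N^+(B)-F(B)\le57\,\Gamma$.
\item[(ii)] With $\cH$ unrestricted, some task distribution satisfies $F_N(B)-F(B)\ge e^{-16}\,\Gamma$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch. For (i), we mix every predictor with a dominating admissible predictor and apply Theorem~\ref{thm:gen}. For (ii), we combine independent copies of Example~1 in which informative records are rare. Full proofs of all results are in Appendix~\ref{app:proofs}.}

\begin{note}{Interpretation of Theorem~\ref{thm:main}}
For $\varepsilon$ below an absolute constant, coming within $\varepsilon$ of the floor takes $\Theta\big(\frac B\varepsilon\log\frac V\varepsilon\big)$ examples in the worst case. The square-root bounds ask for order $B/\varepsilon^2$.

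For text, $\log V$ is proportional to the length of a response, and this dependence is real. Once $\log V\ge\max\{B,N\}$, an instruction can be worth a constant fraction of $B$ nats more than the examples. No rate of convergence holds uniformly over output spaces.
\end{note}

Next, let $F^\#(B)$ and $F^\#_N(B)$ be defined like $F(B)$ and $F_N(B)$, with the information constraint replaced by the requirement that $Z$ take at most $e^B$ values.

\begin{theorem}[When the square root is necessary]\label{thm:slow}
There are absolute constants $c,B_0>0$ such that the following hold with $V=2$.
\begin{enumerate}
\item[(i)] Let $\safe(x)=\{(\frac13,\frac23),(\frac23,\frac13)\}$ for all $x$, and let $1\le B\le N$. Some task distribution has $F_N(B)-F(B)\ge c\sqrt{B/N}$.
\item[(ii)] Let $\cH$ be unrestricted, and let $B_0\le B\le N\le e^{B/4}$. Some task distribution has $F^\#_N(B)-F^\#(B)\ge c\sqrt{B/N}$.
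\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch. Part (i) is the classical hypercube argument of Assouad. For (ii), each vertex of the hypercube receives a secret key, and a message has room for only one key. The Interpreter must then commit to a vertex even though the Solver can mix predictions.}

\section{Generalisability Analysis}

\begin{assumption}[Midpoints and bounded ratios]\label{a:mid}
For some $L>0$ and all $h,h'\in\cH$, we have $(h+h')/2\in\cH$ and $h\le e^Lh'$ pointwise. We write $\kappa=2L+8$.
\end{assumption}

Closure under midpoints is natural in the model of \cite{MMW}, where effective predictors are mixtures over rewrites.

\begin{theorem}[Generalisation near the floor]\label{thm:gen}
Let Assumption~\ref{a:mid} hold and let $B>0$. Every example-based $Z$ with $I(S;Z)\le B$ satisfies
\begin{equation}\label{eq:gen}
|R(Z)-\widehat R(Z)|\le2\sqrt{\frac{\kappa B\,\big(R(Z)-F(B)\big)}{N}}+\frac{LB}{3N}.
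\end{equation}
Consequently,
\begin{equation}\label{eq:window}
\widehat R(Z)\ge F(B)-(3L+8)\frac BN,\qquad F_N^+(B)\le F(B)+(9L+32)\frac BN .
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch. Let $-s$ be the slope of $F$ at $B$, and let $\gamma=R(Z)-F(B)$. The memorised information $m=I(S;Z\mid\Theta)$ is wasted budget, so $sm\le\gamma$. Averaging two runs costs at most $B$ more nats, so the variance $v$ of their loss difference is at most $\kappa(\gamma+sB)$. Hence $mv\le2\kappa B\gamma$ for every value of $s$.}

\begin{note}{Interpretation of Theorem~\ref{thm:gen}}
The usual Bernstein condition gives a bound like \eqref{eq:gen} with $F(\infty)$ in place of $F(B)$. That bound decays as $N^{-1/2}$ whenever the channel limits performance. Inequality \eqref{eq:gen} shows that the error caused by the channel can be removed from the variance term. The first bound in \eqref{eq:window} is a fast-rate counterpart, in expectation, of the empirical floor in \cite[Theorem 6]{MMW}.
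\end{note}

The Interpreter that attains \eqref{eq:window} uses $P_{\rm meta}$. We now remove this dependence, in the setting of \cite[Theorem 4]{MMW}. Fix one task $\theta$, a countable set of contexts $c$ with predictors $h_c$ of finite risk, and a prior $P_U$ on contexts. For a posterior $\rho$, write $R_\theta(\rho)=\E_{c\sim\rho}\E\,\ell_\theta(h_c,W)$. Let $\cQ_B=\{\rho:\KL(\rho\|P_U)\le B\}$.

\begin{assumption}[Compositional prior]\label{a:prior}
For all contexts $c,c'$ we have $h_c\le e^Lh_{c'}$. There is an injective map $(c,c')\mapsto c\vee c'$ into the contexts with
\[
h_{c\vee c'}=\tfrac12(h_c+h_{c'}),\qquad P_U(c\vee c')\ge\tfrac12P_U(c)P_U(c').
\]
\end{assumption}

Any prior can be extended to have such a map, at a cost of $\log2$ in KL divergence. Halve the original masses, and give each formal expression $c\vee c'$ the mass $\frac12P_U(c)P_U(c')$, recursively. The total mass is the least solution of $p=\frac12+\frac12p^2$, which is $1$.

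\begin{theorem}[Fast PAC--Bayes oracle inequality at a fixed budget]\label{thm:pb}
Let Assumption~\ref{a:prior} hold, and let $B\ge1$ and $\delta\in(0,1)$. Let $\hat\rho$ minimise $-\E_{c\sim\rho}\sum_i\log h_c(Y_i\mid X_i)$ over $\rho\in\cQ_B$. With probability at least $1-\delta$,
\[
R_\theta(\hat\rho)\le\min_{\rho\in\cQ_B}R_\theta(\rho)+C\,\frac{(L+1)B\log(e/\delta)}{N},
\]
where $C$ is an absolute constant.
\end{theorem}

\noindent\emph{Proof sketch. The same two uses of the slope control an empirical process around the constrained minimiser. Talagrand's inequality then applies.}

\medskip
The leading constant is one, and the estimator has the same budget as its comparator.

\section{Related Works}

\paragraph{Rate--Distortion Analysis of Learning.}
The closest earlier result is due to Hafez-Kolahi, Moniri, Kasaei and Soleymani Baghshah \cite{HMKS}. For losses in $[0,b]$ they prove, in our notation,
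\[
F_N^+(B)-F(B)\le b\sqrt{I(\Theta;Z^\star\mid S)/2},
\]
where $Z^\star$ attains the floor. They also prove convergence under posterior concentration. Resampling $Z^\star$ from its posterior is a standard device, which we use too. With the bound of \cite{XR} it gives the uniform rate $O(b\sqrt{B/N})$. Theorem~\ref{thm:main} replaces this by the optimal rate for log-loss.

An unrestricted Bayesian predictor has risk at most $F(B)+B/N$; see, for example, \cite{JVR}. That predictor need not respect the budget. Theorem~\ref{thm:main}(ii) shows that respecting it costs the factor $\Lambda$ once $N\ge\max\{B,\Lambda\}$.

\paragraph{Fast Rates.}
Fast information-theoretic bounds are known under Bernstein or central conditions \cite{GSZ,WMAZ}. The observation that two good but different predictors have a better midpoint is classical \cite{LBW}. It underlies optimal aggregation without a Bernstein condition \cite{Aud,KRV}. Aggregation procedures leave the comparison class, and naming two predictors doubles the budget. We use the midpoint only in the analysis. The new step is to bound both its gain and the memorised information by the slope of the floor.

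We also use the reading of $I(S;Z\mid\Theta)$ as overfitting \cite{AS}, change of measure for individual samples \cite{BZV}, localised priors \cite{Cat}, and the localisation argument of \cite{BBM}.

\paragraph{Prompts and Demonstrations.}
Li and Long \cite{LL} prove a sharp square-root overfitting price for adaptively chosen contexts. Nguyen, Jiang and Kong \cite{NJK} compare descriptions with demonstrations for Bayes-optimal prediction. Our comparison imposes a common information budget and covers all task distributions.

\subsection*{Future Work}
The tasks in Theorem~\ref{thm:main}(ii) have task-dependent input laws, which \cite{MMW} allows. We have not determined the optimal rate when all tasks share one input law. We also leave open the rate under a hard length limit when $N>e^{B/4}$.

\section{Conclusion}

Under an information budget and convex admissibility constraints, examples bring a prompt-conditioned model to its floor at the rate $\min\{B\Lambda/N,B,\Lambda\}$. No better rate holds in general. If either hypothesis is dropped, the square-root rate can return.

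\appendix
\section{Preliminary Results}

\begin{lemma}[Standard inequalities]\label{l:std}\leavevmode
\begin{enumerate}
\item[(a)] (Donsker--Varadhan.) $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.
\item[(b)] (Bernstein.) Let $\psi(t)=t^2/(2-2tL/3)$ for $0<t<3/L$. If $|\Delta|\le L$, then $\log\E e^{\pm t(\Delta-\E\Delta)}\le\psi(t)\E\Delta^2$. For $a,v\ge0$, we have $\inf_t(a+\psi(t)v)/t=\sqrt{2av}+La/3$.
\item[(c)] If $A_1,\dots,A_n$ are independent, then $\sum_iI(Z;A_i)\le I(Z;A_1,\dots,A_n)$.
\item[(d)] (Talagrand; see \cite{Bou} and \cite[(2.1)]{KRV}.) Let $\Xi=\sup_g\big(\E g-\frac1N\sum_ig(W_i)\big)$ for i.i.d.\ $W_i$, over a separable class with $|g|\le L$ and $\E g^2\le\sigma^2$. For an absolute constant $C_0$, with probability at least $1-\delta$,
\[
\Xi\le2\E\Xi+C_0\sqrt{\sigma^2\log(1/\delta)/N}+C_0L\log(1/\delta)/N .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Gain from a midpoint]\label{l:mid}
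Let $a,b>0$ and $\Delta=\log(b/a)$, with $|\Delta|\le L$. Then
\[
-\log\frac{a+b}2\le-\frac{\log a+\log b}2-\frac{\Delta^2}{2L+8}.
\]
\end{lemma}
\begin{proof}
We have $(a+b)/2=\sqrt{ab}\,\cosh(\Delta/2)$. It therefore suffices to show that $\log\cosh t\ge t^2/(2+t)$ for $t\ge0$. Both sides vanish at $0$. Their derivatives are $1-2/(e^{2t}+1)$ and $1-4/(2+t)^2$, and $2(e^{2t}+1)\ge(2+t)^2$.
\end{proof}

\begin{lemma}[Hidden signs]\label{l:signs}
Let $1\le k\le N$ and $\epsilon=\frac14\sqrt{k/N}$, and let $\sigma$ be uniform on $\{\pm1\}^k$. Given $\sigma$, a pair $(J,\tau)$ has $J$ uniform on $[k]$ and a sign $\tau$ that equals $\sigma_J$ with probability $(1+\epsilon)/2$. Let $D$ consist of $N$ conditionally independent pairs, and let $(J,\tau)$ be a fresh pair. Then
\[
\E\max_{b\in\{\pm1\}^k}\Pb(b_J=\tau\mid D)\le\frac12+\frac\epsilon4 .
\]
\end{lemma}
\begin{proof}
Put $\zeta_j=\E[\sigma_j\mid D]$. The maximum equals $\frac12+\frac\epsilon{2k}\sum_j|\zeta_j|$. Now $\E|\zeta_j|$ is the total variation distance between the laws of $D$ given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity, their KL divergence is at most $\frac Nk\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3N\epsilon^2/k=\frac3{16}$. Pinsker's inequality gives $\E|\zeta_j|\le\frac12$.
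\end{proof}

\section{Main Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:gen}}

The function $F$ is finite and non-increasing. It is convex, because we can choose between two interfaces by an independent coin that is included in $Z$. Hence there is $s\ge0$ with
\begin{equation}\label{eq:slope}
F(B')\ge F(B)-s(B'-B)\qquad\text{for all }B'\ge0 .
\end{equation}
Put $\gamma=R(Z)-F(B)\ge0$ and $m=I(S;Z\mid\Theta)$.

\paragraph{Step 1: memorisation.}
The Markov property gives $I(\Theta;Z)+m=I(S;Z)\le B$. So $R(Z)\ge F(B-m)$, and \eqref{eq:slope} yields
\begin{equation}\label{eq:m}
m\le B,\qquad sm\le\gamma .
\end{equation}

\paragraph{Step 2: variance.}
Given $\Theta$, let $Z'$ have the same law as $Z$ and be independent of $(S,Z,W)$. Put
\[
\Delta(w)=\ell_\Theta(h_Z,w)-\ell_\Theta(h_{Z'},w),\qquad v=\E\Delta(W)^2 .
\]
Then $|\Delta|\le L$. Conditional independence gives $I(\Theta;Z,Z')\le2B$. By Lemma~\ref{l:mid}, the interface $(Z,Z')$ with predictor $(h_Z+h_{Z'})/2$ has risk at most $R(Z)-v/\kappa$. Its risk is also at least $F(2B)\ge F(B)-sB$. Therefore $v\le\kappa(\gamma+sB)$. With \eqref{eq:m}, this gives
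\begin{equation}\label{eq:mv}
mv\le2\kappa B\gamma .
\end{equation}

\paragraph{Step 3: change of measure.}
We have $\E\Delta(W)=0$ and $\frac1N\sum_i\E\Delta(W_i)=\widehat R(Z)-R(Z)$. The KL divergence of the law of $(\Theta,Z,Z',W_i)$ from that of $(\Theta,Z,Z',W)$ is $I(Z;W_i\mid\Theta)$. These divergences sum to at most $m$, by Lemma~\ref{l:std}(c) applied given $\Theta$. Parts (a) and (b) of that lemma give
\[
t\,|\widehat R(Z)-R(Z)|\le m/N+\psi(t)v\qquad(0<t<3/L).
\]
Optimising over $t$ bounds the gap by $\sqrt{2mv/N}+Lm/(3N)$. Now \eqref{eq:m} and \eqref{eq:mv} give \eqref{eq:gen}.

\paragraph{Step 4: consequences.}
Since $\gamma-2\sqrt{\gamma\kappa B/N}\ge-\kappa B/N$, inequality \eqref{eq:gen} gives $\widehat R(Z)\ge F(B)-(\kappa+L/3)B/N$. This implies the first bound in \eqref{eq:window}.

For the second, fix $\varepsilon>0$. Take $Z^\star$ with $I(\Theta;Z^\star)\le B$ and $R(Z^\star)\le F(B)+\varepsilon$, independent of $S$ given $\Theta$. Let the Interpreter draw $Z$ from the conditional law of $Z^\star$ given $S$, and use the same predictors. Then $(S,Z)$ has the law of $(S,Z^\star)$, so $I(S;Z)\le B$.

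The empirical loss is a function of $(\Theta,S)$ plus a function of $(S,Z)$. Hence $\widehat R(Z)=\widehat R(Z^\star)=R(Z^\star)$. By \eqref{eq:gen},
\[
\gamma\le\varepsilon+2\sqrt{\gamma\kappa B/N}+\frac{LB}{3N}\le\varepsilon+\frac\gamma2+\Big(2\kappa+\frac L3\Big)\frac BN .
\]
Thus $\gamma\le2\varepsilon+(9L+32)B/N$. Let $\varepsilon\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

For each $(x,y)$, choose an element of $\safe(x)$ that gives $y$ the largest mass. Let $u(\cdot\mid x)$ be the average of these $V$ elements. Then $u\in\cH$, and $h\le Vu$ for every $h\in\cH$.

Put $\eta=B/(N+B)$ and $\cH_\eta=\{(1-\eta)h+\eta u:h\in\cH\}\subseteq\cH$. This class is convex, and its members lie between $\eta u$ and $Vu$. It therefore satisfies Assumption~\ref{a:mid} with $L=\log(V/\eta)=\Lambda$. Mixing with $u$ raises the loss by at most $-\log(1-\eta)\le B/N$. Theorem~\ref{thm:gen} for $\cH_\eta$ now gives
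\[
F_N^+(B)-F(B)\le(9\Lambda+33)B/N\le57B\Lambda/N,
\]
where we used $\Lambda\ge\log2$.

The other two bounds use constant interfaces. Let $Z$ have finite risk and $I(\Theta;Z)\le B$. The predictor $u$ has risk at most $R(Z)+\log V\le R(Z)+\Lambda$. The predictor $\bar h=\E h_Z$ is admissible. Lemma~\ref{l:std}(a), applied to the joint and product laws of $(Z,W)$, gives
\[
\E\log\frac{h_Z(Y\mid X)}{\bar h(Y\mid X)}\le I(Z;W)\le B .
\]
So $\bar h$ has risk at most $R(Z)+B$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

\paragraph{Step 1: parameters.}
Put
\[
\omega=e^{-13}\min\Big\{1,\frac{\max\{B,\Lambda\}}N\Big\},\qquad g=\log\frac{V-1}\omega\ge13 .
\]
Let $G=8^d$ be the least power of $8$ with $G\ge V/\omega$. Then $g\le\log G\le g+4\log2$. Put
\[
k=\Big\lceil\frac B{2\log G}\Big\rceil,\qquad\alpha=\frac B{2k\log G}\in(0,1].
\]
Since $B\ge1$, we have $\max\{B,\Lambda\}\le Be^{\Lambda/2}$. Hence
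\[
e^g\ge\tfrac12e^{13}V\max\{1,N/B\}\,e^{-\Lambda/2}\ge e^{\Lambda/2},
\]
so $g\ge\Lambda/2$. It follows that $kd\log8=k\log G\ge\frac12\max\{B,\Lambda\}$. Also, either $\alpha\ge\frac12$, or $k=1$ and $\alpha g\ge B/4$. We conclude that
\begin{equation}\label{eq:par}
\frac{N\omega}{kd}\le\frac14,\qquad\alpha g\ge\frac14\min\{B,\Lambda\}.
\end{equation}

\paragraph{Step 2: the tasks.}
Identify the outputs with $\{0,\dots,V-1\}\subset\mathbb Z_G$. With probability $1-\alpha$ the task is \emph{idle}: its input is a special symbol and its output is $0$. Otherwise it is \emph{active}. An active task consists of addresses $\sigma_j\in[8]^d$ and keys $A_j(i)\in\mathbb Z_G$, for $j\in[k]$ and $i\in[8]^d$. These are all independent and uniform.

To generate an example of an active task, draw $J\in[k]$ and $T\in[d]$ uniformly and independently. Independently, let $Y=0$ with probability $1-\omega$, and let $Y$ be uniform on $\{1,\dots,V-1\}$ otherwise. Fill a table $(\xi(i))_{i\in[8]^d}$ with independent uniform elements of $\mathbb Z_G$. If $Y\ne0$, overwrite
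\[
\xi(i)=Y+A_J(i)\qquad\text{for every $i$ with }i_T=\sigma_{J,T}.
\]
The input is $X=(J,\xi)$. This joint law defines $\mu_\theta$ and $P_\theta$.

Risk differs from the cross-entropy $\E[-\log h_Z(Y\mid X)]$ by a constant that does not depend on the interface. We therefore compare cross-entropies.

\paragraph{Step 3: the informed User.}
On an active task, the User sends $Z=(\sigma_j,A_j(\sigma_j))_{j\le k}$, which is uniform on $G^{2k}$ values. On the idle task, the User sends a uniformly random one of these values. Then $I(\Theta;Z)=2\alpha k\log G=B$.

The Solver predicts $0$ on the special symbol. On other inputs it computes $y^\star=\xi(\sigma_J)-A_J(\sigma_J)$. If $y^\star\in\{1,\dots,V-1\}$, it gives mass $\frac12$ to each of $y^\star$ and $0$. Otherwise it predicts $0$.

When $Y\ne0$, we have $y^\star=Y$. When $Y=0$, the value $y^\star$ is uniform, so it lies in $\{1,\dots,V-1\}$ with probability at most $\omega$. The overall cross-entropy is at most $2\alpha\omega\log2$.

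\paragraph{Step 4: any example-based Interpreter.}
Let $Z$ be example-based with $I(\Theta;Z)\le B$. Throughout this step we condition on the task being active. By the chain rule, the conditioned law satisfies $I(A;Z)\le B/\alpha=2k\log G$.

Call $(j,t)$ \emph{used} if some support example with non-zero output was generated with that pair. Let $\mathcal E$ be the event that the pair $(J,T)$ of the fresh example is used. This event is independent of the fresh $Y$, and $\Pb(\mathcal E)\le N\omega/(kd)\le\frac14$.

Put $U=\sigma_{J,T}$ outside $\mathcal E$, and let $U$ be a new uniform element of $[8]$ on $\mathcal E$. The digits $\sigma_{j,t}$ at unused pairs play no part in generating $S$. They therefore remain uniform given $A$, $S$, $Z$ and the set of used pairs. Hence $U$ is uniform and independent of $(A,Z,J,T,Y)$.

Generate $\tilde X=(J,\tilde\xi)$ from the same initial table as $X$, with $U$ in place of $\sigma_{J,T}$. Then $\tilde X=X$ unless $\mathcal E$ occurs and $Y\ne0$. Let $A_{j,t,a}$ be the block of keys $(A_j(i):i_t=a)$. Since $Y$ is independent of $(Z,J,T,U)$,
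\begin{align*}
I(Y;\tilde X,Z)&\le I(Y;\tilde\xi\mid Z,J,T,U)
\le\E\,\KL\big(P_{\tilde\xi\mid Y,Z,J,T,U}\,\big\|\,\mathrm{Unif}\big)\\
&=\frac\omega{8kd}\sum_{j,t,a}I(Z;A_{j,t,a})
\le\frac\omega{8k}I(Z;A)\le\frac\omega4\log G .
\end{align*}
For the equality, note that $\tilde\xi$ is uniform when $Y=0$. Otherwise it consists of a shifted block of keys and independent uniform entries. The next inequality is Lemma~\ref{l:std}(c), since for each $t$ the $8k$ blocks partition the keys. As $H(Y)\ge\omega g$, we obtain
\[
H(Y\mid\tilde X,Z)\ge\omega\big(g-\tfrac14\log G\big).
\]

To return to $X$, put $h'_z(y\mid x)=\max\{h_z(y\mid x),e^{-g}\}$ for $y\ne0$, and $h'_z(0\mid x)=h_z(0\mid x)$. The total mass of $h'_z(\cdot\mid x)$ is at most $1+\omega$. Hence
\[
\E[-\log h'_Z(Y\mid\tilde X)]\ge H(Y\mid\tilde X,Z)-\omega .
\]
For $y\ne0$ we have $-\log h'_z(y\mid x)\in[0,g]$. Replacing $\tilde X$ by $X$ therefore lowers the left side by at most $\omega g/4$. Since $h\le h'$,
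\[
\E[-\log h_Z(Y\mid X)]\ge\omega\big(\tfrac34g-\tfrac14\log G-1\big)\ge\omega\big(\tfrac12g-\log2-1\big).
\]

\paragraph{Step 5: comparison.}
The cross-entropy on the idle task is non-negative. Steps 3 and 4, the bound $g\ge13$ and \eqref{eq:par} give
\[
F_N(B)-F(B)\ge\alpha\omega\big(\tfrac12g-3\log2-1\big)\ge\frac{\alpha\omega g}4\ge\frac\omega{16}\min\{B,\Lambda\}=\frac{e^{-13}}{16}\,\Gamma .
\]
This is at least $e^{-16}\Gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:slow}}

\paragraph{Part (i).}
Use Lemma~\ref{l:signs} with $k=\lfloor B\rfloor$, task $\sigma$, input $J$ and output $\tau$. An admissible predictor corresponds to some $b\in\{\pm1\}^k$, and its cross-entropy loss is $\log3-\mathbf1\{b_J=\tau\}\log2$. The User can send $b=\sigma$ with $k\log2\le B$ nats, and then $\Pb(b_J=\tau)=\frac12+\frac\epsilon2$. By the lemma, every example-based interface loses at least $\frac\epsilon4\log2\ge c\sqrt{B/N}$ more.

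\paragraph{Part (ii): the tasks.}
Put $k=\lfloor B/(6\log2)\rfloor$, $K=2^k$ and $G=K^5$, so that $K^6\le e^B\le64K^6$. A task consists of $\sigma$ as in Lemma~\ref{l:signs} and independent uniform keys $A_b\in[G]$, one for each $b\in\{\pm1\}^k$.

An example has $(J,\tau)$ as in the lemma and an independent uniform sign $Y$. Let $\mathcal S=\{b:b_J=\tau\}$. Fill a table $\xi(b,a)$, for $b\in\{\pm1\}^k$ and $a\in[G]$, with independent uniform signs. Then overwrite $\xi(b,A_b)=Y$ for all $b\in\mathcal S$. The input is $X=(J,\tau,\xi)$.

The User sends $(\sigma,A_\sigma)$, which takes $K^6$ values. The Solver reads off $Y$ when $\sigma_J=\tau$ and predicts uniformly otherwise. Its cross-entropy is $(\frac12-\frac\epsilon2)\log2$.

\paragraph{Part (ii): a message holds one key.}
Let $Z$ be example-based with at most $e^B$ values, and let $D$ list the pairs $(J_i,\tau_i)$ in $S$. Then $A$ is independent of $D$. Given $D$, the pair $(A,Z)$ is independent of the fresh $(J,\tau)$.

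Let $A'$ be a conditionally independent copy of $A$ given $(Z,D)$. For $\mathcal T\subseteq\{\pm1\}^k$, put
\[
c_{\mathcal T}=\Pb(A_{\mathcal T}=A'_{\mathcal T}\mid Z,D),\qquad\beta=\sum_{|\mathcal T|\ge2}c_{\mathcal T}.
\]
We have $\E[c_{\mathcal T}\mid D]\le\sum_z\max_a\Pb(A_{\mathcal T}=a,Z=z\mid D)\le e^BG^{-|\mathcal T|}$. Therefore
\[
\E\beta\le e^B\sum_{r\ge2}\frac{(K/G)^r}{r!}\le e^B(K/G)^2\le64K^{-2}.
\]
The number $n$ of indices at which $A$ and $A'$ agree satisfies $n\le1+\binom n2$. Hence $\sum_bc_{\{b\}}\le1+\beta$. Lemma~\ref{l:signs} now gives
\begin{equation}\label{eq:single}
\E\sum_{b\in\mathcal S}c_{\{b\}}=\E\sum_bc_{\{b\}}\Pb(b_J=\tau\mid D)\le\frac12+\frac\epsilon4+\E\beta .
\end{equation}

\paragraph{Part (ii): the information in the table.}
Fix $(Z,D,J,\tau)$, and write $\E_0$ for expectation over a uniform table. Given $Y=y$, the table has density
\[
\E_A\Big[\prod_{b\in\mathcal S}\big(1+y\,\xi(b,A_b)\big)\,\Big|\,Z,D\Big]=p_0(\xi)+y\,p_1(\xi),
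\]
where $p_0$ and $p_1$ collect the terms of even and odd degree. Both densities are non-negative, so $|p_1|\le p_0$. Parseval's identity gives
\[
\E_0p_1^2\le\sum_{b\in\mathcal S}c_{\{b\}}+\beta,\qquad\E_0(p_0-1)^2\le\beta .
\]
The posterior mean of $Y$ is $p_1/p_0$, and a sign with mean $r$ has entropy at least $(1-r^2)\log2$. So the conditional entropy of $Y$ is at least $(1-\E_0[p_1^2/p_0])\log2$, with $0/0=0$.

From $|p_1|\le p_0$ we get $p_1^2/p_0\le p_1^2+|p_0-1|$. Average over $(Z,D,J,\tau)$ and use \eqref{eq:single}. The cross-entropy of $Z$ is then at least
\[
\Big(\frac12-\frac\epsilon4-2\E\beta-\sqrt{\E\beta}\Big)\log2 .
\]
Hence $F^\#_N(B)-F^\#(B)\ge(\epsilon/4-136/K)\log2$. Finally, $K\ge\frac12e^{B/6}$, while $N\le e^{B/4}$ gives $\epsilon\ge\frac14e^{-B/8}$. For $B\ge B_0$ the difference is thus at least $\frac\epsilon8\log2\ge c\sqrt{B/N}$.\qed

\subsection{Proof of Theorem~\ref{thm:pb}}

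Write $\kappa=2L+8$. The set $\cQ_B$ is convex and compact in $\ell^1$. Both risks are continuous and affine on it, so the minimisers exist. The function $f(B')=\min_{\cQ_{B'}}R_\theta$ is convex and non-increasing. Let $-s$ be a subgradient at $B$, and let $\rho^\star$ attain $f(B)$. For $r>0$, put
\[
\cQ(r)=\{\rho\in\cQ_B:R_\theta(\rho)\le f(B)+r\},\qquad m=\min\{B,r/s\},
\]
with $r/0=\infty$.

\paragraph{Step 1: localisation.}
Suppose $s>0$. Every $\rho$ satisfies $R_\theta(\rho)+s\KL(\rho\|P_U)\ge f(B)+sB$, and $\rho^\star$ attains equality. So $\rho^\star$ is the Gibbs posterior that minimises the left side. The Gibbs variational identity gives, for $\rho\in\cQ(r)$,
\begin{equation}\label{eq:loc}
s\KL(\rho\|\rho^\star)=R_\theta(\rho)+s\KL(\rho\|P_U)-f(B)-sB\le r .
\end{equation}
For every $s\ge0$, there is thus a fixed $\nu\in\{P_U,\rho^\star\}$ with $\KL(\rho\|\nu)\le m$ on $\cQ(r)$.

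\paragraph{Step 2: variance between contexts.}
For $(c,c')\sim\rho\otimes\rho^\star$, put
\[
\Delta(w)=\ell_\theta(h_c,w)-\ell_\theta(h_{c'},w),\qquad v(\rho)=\E_{c,c'}\E\Delta(W)^2 .
\]
Let $\rho\in\cQ(r)$. The law of $c\vee c'$ has KL divergence at most $2B+\log2\le3B$ from $P_U$. Its risk is therefore at least $f(B)-2sB$. By Lemma~\ref{l:mid}, its risk is at most $f(B)+r-v(\rho)/\kappa$. Hence
\[
v(\rho)\le\bar v:=\kappa(r+2sB),\qquad m\bar v\le3\kappa Br .
\]

\paragraph{Step 3: the expected supremum.}
Put $g_\rho(w)=\E_{c,c'}\Delta(w)$, so that $|g_\rho|\le L$ and $\E g_\rho=R_\theta(\rho)-f(B)$. Let $\Xi$ be the supremum in Lemma~\ref{l:std}(d) over $\{g_\rho:\rho\in\cQ(r)\}$. Lemma~\ref{l:std}(a) with reference law $\nu\otimes\rho^\star$ gives, for $0<t<3/L$,
\[
tN\,\Xi\le m+N\psi(t)\bar v+\log\E_{\nu\otimes\rho^\star}\exp\Big(t\sum_i\big(\E_W\Delta-\Delta(W_i)\big)-N\psi(t)\E_W\Delta^2\Big).
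\]
The last term has non-positive mean, by Jensen's inequality and Lemma~\ref{l:std}(b). Optimising over $t$ gives $\E\Xi\le\sqrt{6\kappa Br/N}+LB/(3N)$.

\paragraph{Step 4: concentration.}
Fix $w$. Under $\rho^\star\otimes\rho^\star$ the variable $\Delta(w)$ is symmetric, so $e^{t\Delta-t^2\Delta^2/2}$ has mean at most $1$ for every real $t$. Apply Lemma~\ref{l:std}(a) and optimise over $t$. Together with Jensen's inequality, this gives
\[
g_\rho(w)^2\le\min\{1,\,2\KL(\rho\|\rho^\star)\}\;\E_{\rho\otimes\rho^\star}\Delta(w)^2 .
\]
By \eqref{eq:loc} and $B\ge1$, the minimum is at most $2m$ on $\cQ(r)$. Thus $\E g_\rho^2\le6\kappa Br$ there.

Put $r_0=\kappa B\log(e/\delta)/N$. By Lemma~\ref{l:std}(d), with probability at least $1-\delta$ we have $\Xi\le C_1(\sqrt{r_0r}+r_0)$, for an absolute constant $C_1$. Take $r=C_2r_0$, with $C_2$ an absolute constant so large that this bound is less than $r$.

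Suppose that $R_\theta(\hat\rho)\ge f(B)+r$ on this event. Some $\rho$ on the segment from $\rho^\star$ to $\hat\rho$ then has $\E g_\rho=r$, and it lies in $\cQ(r)$. Empirical optimality of $\hat\rho$ gives $\sum_ig_\rho(W_i)\le0$. Hence $\Xi\ge r$, a contradiction.\qed

\end{document}
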